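\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\F{\mathcal{F}}
\def\U{\mathcal{U}}
\def\W{\mathcal{W}}
\def\1{\mathbf{1}}
\def\Per{\mathrm{Per}}

\begin{document}
\title{Projected Alternating Minimization Recovers Blurs of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total variation blind deconvolution is usually carried out by projected alternating minimization (PAM), which fits the blur by unconstrained least squares and then clips and normalizes it. Perrone and Favaro explained its success for a three-tap blur of one noise-free, zero-mean 1D step. We prove that one iteration from the no-blur solution recovers a blur of any size exactly, up to a shift, from almost every finely sampled piecewise constant 1D signal. The estimate is stable under noise, and the admissible regularization weights are explicit. In every dimension, with anisotropic total variation, we recover almost every blur, separable or not, from images whose dominant region is a corner. We also treat interior boxes, other initial blurs, and later iterations. The results require an estimation window about twice as wide as the blur and a nonzero mean, which can be arranged by adding a constant to the data. They rest on a different mechanism from the known one: the whole least squares error falls on the corners of the window, where it is negative and is removed by clipping.
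\end{abstract}

\bigskip
In blind deconvolution one observes a blurry image and seeks both the blur and the sharp image. A classical method alternates between a total variation (TV) estimate of the image and a least squares estimate of the blur~\cite{CW}. It works well in practice, although the underlying energy prefers the no-blur solution to the true one~\cite{Levin,BVG}.

Perrone and Favaro~\cite{PF14,PF} traced this success to the fact that implementations impose the constraints on the blur only after the least squares fit. They named the resulting scheme PAM. Their main theorem~\cite[Thm.~4.5]{PF} states that, for a zero-mean 1D step and a three-tap blur, one image step and one blur step give the true blur. The argument is that TV denoising returns a multiple of the sharp step, and that normalization cancels the factor. They suggest, without proof, that larger blurs and richer signals can be handled too. The obstacle is that TV moves different plateaus by different amounts, so that no single factor is left to cancel.

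We overcome this obstacle by working just below the regularization weight at which the image estimate becomes constant. There the estimate has only two values, and it may bear little resemblance to the sharp image. Nevertheless, we show that the least squares blur is a multiple of the true blur plus negative taps at the corners of the estimation window. Clipping removes these taps. This gives exact recovery for blurs of any size and signals with any number of jumps (Theorem~\ref{th:1d}), and for images in any dimension (Theorem~\ref{th:nd}). In 1D we also show that, in this regime, the constraint that must be delayed is positivity (Proposition~\ref{pr:which}).

\section{Blur Model and Prior}
Let $\F=\{1,\dots,N\}^d$ be the observed pixels, $\W=\{-R,\dots,R\}^d$ the estimation window, and $\U=\F+\W$. As in~\cite{PF}, the sharp image lives on the larger set $\U$, so that no boundary condition is needed:
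\[
(k\circ u)[x]=\sum_{z\in\W}k[z]\,u[x-z],\qquad x\in\F .
\]
A \emph{kernel} is a real function on $\W$, and a \emph{blur} is a nonnegative kernel of sum one. The data are
\[
f=k_0\circ u_0+n,\qquad \|n\|_\infty\le\sigma ,
\]
where $k_0$ is a blur supported in $\{-r,\dots,r\}^d$. Throughout, $r\ge1$, $R>2r$, and $m$ is the mean of $f$. The prior is the anisotropic total variation $J(u)=\sum|u[x]-u[x']|$, summed over the edges $\{x,x'\}$ of the nearest-neighbor grid on $\U$.

\section{Prior Work}
Levin et al.~\cite{Levin} showed that gradient priors can favor the no-blur solution. Benichoux et al.~\cite{BVG} proved that the global minima are trivial for a large family of shift-invariant costs. The analysis of PAM in~\cite{PF14,PF} is the closest work to ours, and we know of no later recovery theorem for this algorithm.

Other work changes the objective. Wipf and Zhang~\cite{WZ} and Jin et al.~\cite{JRF} showed the benefit of measuring the blur in the $L_2$ norm. For sparse signals and kernels on the unit sphere, Zhang et al.~\cite{Zhang} and Kuo et al.~\cite{Kuo} obtained guarantees under conditions on the correlation between shifts of the kernel. The method of~\cite{Zhang} also uses a large regularization weight and an enlarged window. Our results concern the original algorithm and need no such correlation condition.

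Reading the blur from an isolated edge is an established idea~\cite{Joshi}. Krishnan et al.~\cite{KBF} bound the error in the blur when a good local estimate of the sharp image is given. Here the edge is selected by the algorithm itself, and its contrast is not estimated well at all. Si-Yao et al.~\cite{SRY} showed that oversized windows amplify noise, and our noise bounds also grow with the window.

Our optimality certificates are flows, as is standard for TV~\cite{Strang}. In 1D they reduce to the taut string conditions~\cite{DK}. {\L}asica et al.~\cite{LMM} solved anisotropic TV denoising for images that are constant on rectangles, by means of Cheeger ratios. We use the same ratio, and determine to the pixel what happens to its maximizer under blur.

\section{Problem Formulation}
Given a blur $k$ and a weight $\lambda>0$, one iteration of PAM computes
\begin{align}
\hat u&\in\arg\min_u\ \tfrac12\|k\circ u-f\|_2^2+\lambda J(u),\label{eq:u}\\
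\tilde k&\in\arg\min_{k'}\ \|k'\circ\hat u-f\|_2^2,\label{eq:k}\\
k^+&=\max\{\tilde k,0\}\,/\,\|\max\{\tilde k,0\}\|_1 .\label{eq:proj}
\end{align}
The minimum in~\eqref{eq:k} is over all kernels. If $\tilde k$ has no positive entry we set $k^+=k$. The \emph{alternating minimization} (AM) algorithm instead solves~\eqref{eq:k} over blurs.

We write $\delta_z$ for the unit mass at $z$, so that $k=\delta=\delta_0$ is the no-blur initialization. Blurs are identifiable only up to the shifts $(\tau_sk)[z]=k[z+s]$. Let $\lambda_1(k)$ be the smallest weight for which the constant $m$ solves~\eqref{eq:u}. The adjoint of $u\mapsto k\circ u$ is $(k^T\rho)[x]=\sum_zk[z]\rho[x+z]$, where $\rho$ is zero outside $\F$. For a set $E$, we write $1_E$ for its indicator, $g(E)=\sum_{x\in E}g[x]$, and $\partial E$ for the set of grid edges that leave $E$. Inequalities between points are coordinatewise, $\1=(1,\dots,1)$, and $(t)_+=\max\{t,0\}$.

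\section{Analysis of Projected Alternating Minimization}
Sections~\ref{s:image} and~\ref{s:blur} study the two steps for image estimates with two values. Sections~\ref{s:1d} and~\ref{s:nd} combine them into the recovery theorems. Section~\ref{s:later} follows the later iterations, and Section~\ref{s:which} separates the roles of the two constraints.

\subsection{Analysis of the Image Step}\label{s:image}
A \emph{flow} is an antisymmetric function $\xi(x,x')$ on neighboring pixels of $\U$. Its divergence at $x$ is $\sum_{x'}\xi(x,x')$. We use the following form of the standard optimality condition.

\begin{lemma}\label{le:u}
Let $E$ and $\U\setminus E$ be nonempty and connected, and let $\hat u=v_-+\Delta1_E$ with $\Delta\ge0$. Suppose that $g=k^T(f-k\circ\hat u)$ is the divergence of a flow that carries exactly $\lambda$ out of $E$ along each edge of $\partial E$, and has absolute value less than $\lambda$ on all other edges. Then $\hat u$ is the unique solution of~\eqref{eq:u}.
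\end{lemma}
\begin{IEEEproof}
Summation by parts gives $\langle g,u\rangle\le\lambda J(u)$ for all $u$. Equality holds for $\hat u$, and it forces $u$ to be constant on $E$ and on $\U\setminus E$. The cost of $u$ exceeds that of $\hat u$ by
\[
\tfrac12\|k\circ(u-\hat u)\|_2^2+\lambda J(u)-\langle g,u\rangle\ge0 .
\]
If this vanishes, then $u-\hat u=\alpha+\beta1_E$ and $\alpha+\beta\,k\circ1_E=0$. The residual $f-k\circ\hat u$ has sum $g(\U)=0$, while its inner product with $k\circ1_E$ is $g(E)=\lambda|\partial E|>0$. So $k\circ1_E$ is not constant, and $\alpha=\beta=0$.
\end{IEEEproof}

\subsection{Analysis of the Blur Step}\label{s:blur}
The next lemma describes the mechanism. It assumes nothing about the form of $f$ away from the boundary of $E$.

\begin{lemma}\label{le:k}
Let $E=\{x\in\U:x\le p\}$ with $R<p_i<N-R$ for all $i$. Let $\hat u=v_-+\Delta1_E$ with $\Delta>0$, and put $v_+=v_-+\Delta$. Suppose that $\|s\|_\infty+r<R$, that $h=U_+-U_->0$, and that
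\[
|f-U_--h\,\tau_sk_0\circ1_E|\le\sigma\quad\text{on}\quad B=\{x\in\F:\ x\le p+R\1,\ x\not\le p-R\1\}.
\]
\begin{enumerate}
\item[(i)] For each real $c$, the cost~\eqref{eq:k} has a unique minimizer among kernels of sum $c$. It satisfies
\begin{equation}\label{eq:taps}
\Delta\tilde k=h\,\tau_sk_0+(cv_+-U_+)\,\delta_{-R\1}+(U_--cv_-)\,\delta_{R\1}+\tilde n,\qquad\|\tilde n\|_\infty\le2^d\sigma .
\end{equation}
\item[(ii)] Suppose also that $v_-\le m\le v_+$ and $\Delta\le|m|/2$. Let $m'$ be the mean of $f$ on $\F\setminus B$, and let $\mu=\min\{U_+-m,\,m-U_-\}$. Then~\eqref{eq:k} has a unique solution, and
\begin{equation}\label{eq:err}
\|k^+-\tau_sk_0\|_1\le\frac{2^{d+1}|\W|\sigma}{h}+\frac4h\Big(|m'-m|+\frac{4\Delta\|f\|_\infty}{|m|}-\mu\Big)_+ .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a:k}.
\end{IEEEproof}

For small $\Delta$, both $cv_+$ and $cv_-$ are close to the mean of the data. If that mean lies between $U_-$ and $U_+$, the two extra taps in~\eqref{eq:taps} are negative. They lie outside the support of $\tau_sk_0$, so clipping removes them and changes nothing else.

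\subsection{Analysis of the PAM Algorithm in 1D}\label{s:1d}
Let $d=1$ and $M[j]=\sum_{x=1}^j(f[x]-m)$ for $0\le j\le N$. Assume that $|M|$ has a unique maximizer $p$. Put $\lambda_1=|M[p]|$ and $T[j]=\min\{j/p,\,(N-j)/(N-p)\}$. Let $\lambda_2$ be the least number such that
\begin{equation}\label{eq:l2}
\big|M[j]-(1-\lambda/\lambda_1)M[p]\,T[j]\big|<\lambda\qquad\text{for all }j\ne p\text{ and }\lambda\in(\lambda_2,\lambda_1].
\end{equation}
By continuity $0\le\lambda_2<\lambda_1$. Both numbers are computed from $f$ alone.

Let $D=R+2r$. A jump of $u_0$ between $q$ and $q+1$ is \emph{isolated} if $D\le q\le N-D$ and $u_0$ is constant on each of $(q-D,q]$ and $(q,q+D]$.

\begin{theorem}\label{th:1d}
Let $k_0$ be any blur. Suppose that $m\ne0$, that $|M|$ has a unique maximizer, that $|u_0-m|>\sigma$ on $\U$, and that $u_0-m$ changes sign only at isolated jumps. Then there are one such jump, with levels $U_-<m<U_+$, and a shift $|s|\le r$ for which the following holds. Put
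\[
h=U_+-U_-,\qquad\mu=\min\{U_+-m,\,m-U_-\},\qquad\Delta=\frac{(\lambda_1-\lambda)N}{p(N-p)} .
\]
For every $\lambda\in(\lambda_2,\lambda_1)$ with $\Delta\le|m|/2$, one iteration of PAM from $k=\delta$ gives
\begin{equation}\label{eq:1d}
\|k^+-\tau_sk_0\|_1\le\frac{4(2R+1)\sigma}{h}+4\Big(\frac{R}{N-2R}+\frac{4\Delta\|f\|_\infty}{|m|h}-\frac\mu h\Big)_+ .
\end{equation}
In particular, if $\sigma=0$ and $\mu/h>R/(N-2R)$, then $k^+=\tau_sk_0$ on an explicit open interval of weights ending at $\lambda_1$. If $\sigma=0$ and $u_0$ is a single step with $U_-U_+\ge0$, then $k^+=\tau_sk_0$ for all $\lambda\in(\lambda_2,\lambda_1)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a:1d}.
\end{IEEEproof}

With $R=2r+1$, the jumps need only be about two blur widths apart. Moreover, only the jumps that cross the mean must be isolated. Between them the signal may carry any texture that stays on one side of the mean.

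\subsection{Analysis of the PAM Algorithm in Any Dimension}\label{s:nd}
Divide each axis of $[0,1]^d$ into finitely many intervals, whose endpoints we call \emph{breakpoints}. A \emph{mosaic} is a nonconstant function $\varphi$ that is constant on each cell of the resulting grid. We take the intervals closed on the right, extend the outer cells to infinity, and sample $u_0[x]=\varphi(x/N)$. Integrals and volumes refer to the unit cube. Let $\bar\varphi$ be the mean of $\varphi$, and let
\begin{equation}\label{eq:cheeger}
\bar\lambda=\max_S\frac{\int_S(\varphi-\bar\varphi)}{\Per(S)} .
\end{equation}
Here $S$ ranges over nonempty proper unions of cells, and $\Per(S)$ is the area of the boundary of $S$ inside the open cube. For $d=1$ it is the number of boundary points. We make three assumptions.

\begin{enumerate}
\item[(M1)] The maximizer $A$ in~\eqref{eq:cheeger} is unique and is a box with sides $\ell_i<1$. It is either a \emph{corner} $\prod_i[0,\ell_i]$, or, for $d\ge2$, an \emph{interior box} whose closure lies in the open cube. The \emph{faces} of $A$ are its closed sides that are not contained in the boundary of the cube.
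\item[(M2)] Each cell whose closure meets a face has value $U_+$ if it lies in $A$ and $U_-$ otherwise, with $h=U_+-U_->0$. If $d\ge2$, the mean of $\varphi$ on $A$ is at least $U_+$.
\item[(M3)] $\bar\varphi\neq0$. For a corner, also $U_-<\bar\varphi<U_+$.
\end{enumerate}
No other condition is placed on the remaining cells. Reflections give the other corners of the cube, and replacing $f$ by $-f$ gives dark objects. Let $\nu=1$ for a corner and $\nu=2$ for an interior box, and define
\[
w_i=\frac{\nu\bar\lambda}{\ell_i},\qquad\theta_i=\frac1h\Big(U_+-\bar\varphi-\sum_{j\ne i}w_j\Big).
\]

The image step moves each face by a quantile of level $\theta_i$. To state this, let $Z$ and $Z'$ be independent random vectors with laws $k_0$ and $k$, and put $Y=Z-Z'$. We say that $(k_0,k)$ has \emph{shift} $s\in\mathbb Z^d$ with \emph{margin} $\gamma>0$ if, for every $i$,
\begin{equation}\label{eq:margin}
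\Pr(Y_i<s_i)+\gamma\le\theta_i\le\Pr(Y_i\le s_i)-\gamma .
\end{equation}
For an interior box we require the same inequalities for $1-\theta_i$ as well, so that opposite faces move together.

\begin{theorem}\label{th:nd}
Let $\varphi$ satisfy (M1)--(M3). There is $\eta>0$, depending only on $\varphi$, with the following property. Let $(k_0,k)$ have shift $s$ with margin $\gamma$, where $\|s\|_\infty+r<R$. Suppose that
\[
R/N\le\eta\gamma,\qquad\sigma\le\eta\gamma,\qquad(1-\eta\gamma)\lambda_1(k)\le\lambda<\lambda_1(k).
\]
If $\sigma=0$, one iteration of PAM from $k$ gives $k^+=\tau_sk_0$. For a corner, more generally,
\[
\|k^+-\tau_sk_0\|_1\le2^{d+1}(2R+1)^d\,\sigma/h .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a:nd}.
\end{IEEEproof}

For $k=\delta$, condition~\eqref{eq:margin} forces $\|s\|_\infty\le r$, so the condition on the window follows from $R>2r$. The next corollary shows that the margin condition excludes very little for corners, and that in 1D the assumptions on $\varphi$ are generic.

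\begin{corollary}\label{co:generic}
Let $\sigma=0$ and $k=\delta$, and fix $R>2r$. In both cases below there is $\epsilon_0>0$ such that, for all large $N$ and all $\lambda\in[(1-\epsilon_0)\lambda_1(\delta),\lambda_1(\delta))$, one iteration of PAM returns a shift of $k_0$.
\begin{enumerate}
\item[(a)] The dimension is arbitrary, $\varphi$ satisfies (M1)--(M3) with a corner, and $k_0$ avoids the finitely many hyperplanes $\sum_{z:z_i\le t}k_0[z]=\theta_i$. These hyperplanes contain a null set of blurs.
\item[(b)] $d=1$, $k_0$ is arbitrary, and the levels and breakpoints of $\varphi$ avoid a null set that depends on $k_0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{a:co}.
\end{IEEEproof}

Two examples with $d=2$ have $\varphi=U_-+h1_A$ on the coarsest possible grid, with $\bar\varphi\ne0$. Any other set with a positive integral in~\eqref{eq:cheeger} contains $A$ and has a smaller integral, so it suffices to compare perimeters.

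If $A=[0,\frac12]^2$, every such set has perimeter at least $1=\Per(A)$, and $\theta_1=\theta_2=3/8$. Thus PAM recovers every 2D blur for which no marginal partial sum equals $3/8$.

If $A$ is a centered square of side $\ell\le1/5$, every such set cuts the ring of eight outer cells at least twice, so its perimeter is at least $1-\ell\ge4\ell$. Here $\theta_i=(1-\ell^2)/2$. Thus PAM recovers every blur with no marginal partial sum within $\ell^2/2$ of $1/2$.

\subsection{Later Iterations}\label{s:later}
Theorem~\ref{th:nd} allows any current blur, so it can be iterated. With a fixed weight the blur keeps its exact shape and moves at constant speed.

\begin{corollary}\label{co:later}
Let $\varphi$ satisfy (M1)--(M3) and let $\sigma=0$. Let $(k_0,\delta)$ and $(k_0,k_0)$ have shifts $s$ and $s'$, both with margin $\gamma$. For large $N$ and any fixed $\lambda$ with $1-\eta\gamma/2\le\lambda/(N\bar\lambda)\le1-\eta\gamma/4$, the iterates of PAM from $\delta$ are
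\[
k^t=\tau_{s+(t-1)s'}\,k_0,\qquad t=1,2,\dots,
\]
for as long as $\|s+(t-1)s'\|_\infty+r<R$. If $s'=0$, which always holds for an interior box, then $k^1$ is a fixed point.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{a:co}.
\end{IEEEproof}

In 1D the sharp signal is then obtained from one more image step with a small weight.

\begin{corollary}\label{co:image}
Let $d=1$ and $\sigma=0$, and suppose that all jumps of $u_0$ are isolated. Extend $u_0$ by its end values. If $k=\tau_sk_0$ with $|s|\le r$, the solutions of~\eqref{eq:u} converge to $u_0[\,\cdot-s]$ as $\lambda\to0$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{a:co}.
\end{IEEEproof}

\subsection{The Role of the Two Constraints}\label{s:which}
We first record that AM fails on all the 1D data and interior boxes above. The proof is the Young inequality argument of~\cite{BVG} and~\cite[Thm.~4.1]{PF}.

\begin{proposition}\label{pr:am}
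Let $\hat u$ solve~\eqref{eq:u} with $k=\delta$, for any $f$ and $\lambda$. If $d=1$, or if $\hat u$ is constant on $\U\setminus\F$, then $\delta$ minimizes~\eqref{eq:k} over blurs. It is the only minimizer if $k'\mapsto k'\circ\hat u$ is injective.
\end{proposition}
\begin{IEEEproof}
Extend $\hat u$ to $\mathbb Z^d$ without adding variation. For a blur $k'$, let $u$ be the restriction of $k'*\hat u$ to $\U$. Then $J(u)\le J(\hat u)$ and $\delta\circ u=k'\circ\hat u$. Optimality of $\hat u$ gives $\|\delta\circ\hat u-f\|_2\le\|k'\circ\hat u-f\|_2$. Injectivity makes the cost strictly convex.
\end{IEEEproof}

Between AM and PAM lie two algorithms that enforce one constraint in~\eqref{eq:k} and then apply~\eqref{eq:proj}. They behave in opposite ways.

\begin{proposition}\label{pr:which}
Assume the hypotheses of Theorem~\ref{th:1d} with $\sigma=0$, and start from $k=\delta$.
\begin{enumerate}
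\item[(a)] If~\eqref{eq:k} is solved over kernels of sum one, then $k^+=\tau_sk_0$ for all $\lambda\in(\lambda_2,\lambda_1)$. This holds for $m=0$ as well.
\item[(b)] If~\eqref{eq:k} is solved over nonnegative kernels, then $k^+=\delta$ for all $\lambda<\lambda_1$ close enough to $\lambda_1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{a:1d}.
\end{IEEEproof}

\subsection{Discussion}
A small example can be checked by hand. Let $N=20$, $R=3$ and $k_0=(0.2,0.5,0.3)$. Let $u_0$ take the values $3,4,1,2$, with jumps after pixels $5$, $10$ and $15$. Then $m=2.505$, $p=10$ and $\lambda_1=9.25$. For $\lambda=8$ the image estimate is a single step from $2.63$ to $2.38$, and
\[
\tfrac14\tilde k\approx(-1.356,\ 0,\ 0.6,\ 1.5,\ 0.9,\ 0,\ -1.393).
\]
The five middle entries are exact, so $k^+=k_0$.

The scaling argument of~\cite{PF} corresponds to the case $cv_\pm=U_\pm$ of~\eqref{eq:taps}, in which both extra taps vanish. That case requires $\hat u$ to be an exact multiple of the shifted sharp step. We need only the inequalities $cv_+\le U_+$ and $cv_-\ge U_-$, which is why general signals become accessible.

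Our hypotheses differ from those of~\cite{PF} in two respects. First, the window must be wider than the blur, to leave room for the shift and the extra taps. Second, the mean must be nonzero. This excludes no signal, since $f+C=k_0\circ(u_0+C)+n$ for every constant $C$.

\section{Conclusions}
One iteration of PAM recovers blurs of any size from generic piecewise constant signals, and from images with a dominant corner in any dimension. The reason is that the least squares error is confined to the corners of the window and has the sign that clipping removes. Several cases are not covered. For $d\ge2$ we need anisotropic TV and a dominant box, so curved edges and isotropic TV remain open. We also solve both steps exactly, whereas the implementation in~\cite{PF} takes single gradient steps and lowers $\lambda$ gradually.

\appendices
\section{Proof of Lemma~\ref{le:k}}\label{a:k}
(i) For a kernel $k'$ let $K(j)=\sum_{z\ge j}k'[z]$. The values $K(j)$, $j\in\W$, are free coordinates for $k'$, because
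\begin{equation}\label{eq:diff}
k'[z]=\sum_{a\in\{0,1\}^d}(-1)^{a_1+\dots+a_d}K(z+a),
\end{equation}
and the terms with $z+a\notin\W$ vanish. The sum of $k'$ is $c=K(-R\1)$.

For $j\in\W$ let $\F_j$ be the set of $x\in\F$ with $\max\{x-p,-R\1\}=j$, the maximum taken coordinatewise. This set contains $p+j$, and $B$ is the disjoint union of the $\F_j$ with $j\ne-R\1$. We have $k'\circ\hat u=cv_-+\Delta K(j)$ on $\F_j$, and $k'\circ\hat u=c\hat u$ on $\F\setminus B$. Hence, for fixed $c$, the unique minimizer makes $cv_-+\Delta K(j)$ equal to the mean of $f$ on $\F_j$, for each $j\ne-R\1$.

Now consider the kernel given by~\eqref{eq:taps} with $\tilde n=0$. It has sum $c$. On $B$ we have $\delta_{R\1}\circ1_E=1$ and $\delta_{-R\1}\circ1_E=0$, so its convolution with $\hat u$ equals $U_-+h\,\tau_sk_0\circ1_E$ there. Its values $\Delta K(j)$ therefore differ from the optimal ones by at most $\sigma$. Then~\eqref{eq:diff} gives $\|\tilde n\|_\infty\le2^d\sigma$.

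(ii) The optimal cost on $B$ does not depend on $c$. So, whenever $v_\pm\neq0$, the optimal sum is unique and equals
\begin{equation}\label{eq:c}
c=\frac{\sum\hat uf}{\sum\hat u^2}.
\end{equation}
In this proof, unmarked sums run over $\F\setminus B$. For $v\in\{v_-,v_+\}$,
\[
cv-m'=\frac{v\sum\hat u\,(f-m')}{\sum\hat u^2}+\frac{m'\sum\hat u\,(v-\hat u)}{\sum\hat u^2}.
\]
Let $v_0=\min|v_\pm|$. Then $v_0\ge|m|/2\ge\Delta$, and so $|v|\le2v_0$. Let $n_+$ and $n_-$ count the pixels of $\F\setminus B$ inside and outside $E$. The sum $\sum\hat u(f-m')$ equals $\Delta n_+n_-/(n_++n_-)$ times the difference of the means of $f$ on these two parts. Its absolute value is thus at most $\Delta(n_++n_-)\|f\|_\infty/2$, and the first fraction is at most $\Delta\|f\|_\infty/v_0$ in absolute value. The second obeys the same bound, because $|\hat u(v-\hat u)|\le\Delta\hat u^2/v_0$. Therefore
\[
|cv_\pm-m'|\le4\Delta\|f\|_\infty/|m| .
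\]
Both extra taps in~\eqref{eq:taps} are then at most $\beta=|m'-m|+4\Delta\|f\|_\infty/|m|-\mu$. Since $\tau_sk_0$ is nonnegative and vanishes at $\pm R\1$,
\[
\|\Delta\max\{\tilde k,0\}-h\,\tau_sk_0\|_1\le2^d|\W|\sigma+2(\beta)_+ .
\]
The inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$ gives~\eqref{eq:err}. If $\tilde k$ has no positive entry, the right side of~\eqref{eq:err} is at least $2$, and the bound holds trivially. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{th:1d} and Proposition~\ref{pr:which}}\label{a:1d}
Replacing $f$ by $-f$ changes the sign of $\hat u$ and leaves $\tilde k$ unchanged. So we may assume $M[p]>0$.

\emph{The image step.} Let $E=\{x\le p\}$ and $\hat u=m+\Delta(1_E-p/N)$. The partial sums of $f-\hat u$ over $\F$ are $M[j]-(\lambda_1-\lambda)T[j]$. Use them as the flow from $j$ to $j+1$, with zero flow on the remaining edges of $\U$. This flow equals $\lambda$ at $j=p$, and by~\eqref{eq:l2} it is smaller in absolute value elsewhere. By Lemma~\ref{le:u}, $\hat u$ is the unique solution of~\eqref{eq:u}. Since the partial sums have a strict maximum at $p$, the two values $v_\pm$ of $\hat u$ satisfy
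\begin{equation}\label{eq:order}
f[p+1]<v_-<m<v_+<f[p].
\end{equation}

\emph{The selected jump.} As $f[p]>m$ and $|u_0-m|>\sigma$, the signal $u_0$ exceeds $m$ somewhere within distance $r$ of $p$. Likewise it is below $m$ somewhere within distance $r$ of $p+1$. So $u_0-m$ changes sign at an isolated jump $q$ with $|p-q|\le r$. Let $U_\pm$ be its levels and $s=p-q$. Then $R<p<N-R$. On $B=(p-R,p+R]$ the signal $k_0\circ u_0$ depends only on $u_0$ in $(q-D,q+D]$. It is therefore monotone on $B$, and since $R>2r$ it attains the two levels at the two ends of $B$.

By maximality of $M[p]$, the sums
\[
a=\sum_{p-R<x\le p}(f[x]-m),\qquad b=\sum_{p<x\le p+R}(m-f[x])
\]
are positive. If the jump goes upward, pairing $p+j$ with $p+1-j$ gives $0<a+b\le-h+2R\sigma$. In that case $\sigma>0$, the right side of~\eqref{eq:1d} exceeds $2$, and there is nothing to prove. So let the jump go downward. Then Lemma~\ref{le:k} applies.

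\emph{The bound.} Since $m-U_->\sigma$, we have $a\le R(U_++\sigma-m)\le Rh$. Similarly $b\le Rh$. Hence $|m'-m|=|a-b|/(N-2R)\le Rh/(N-2R)$, and~\eqref{eq:err} gives~\eqref{eq:1d}.

From now on let $\sigma=0$. Then~\eqref{eq:order} gives
\begin{equation}\label{eq:inside}
U_-<v_-<v_+<U_+ .
\end{equation}
For a single step with $U_-U_+\ge0$, the values $v_\pm$ are nonzero and have the same sign. By~\eqref{eq:c}, $c$ is a weighted mean of $U_-/v_-$ and $U_+/v_+$. These ratios are increasing in this order if $v_\pm>0$, and decreasing if $v_\pm<0$. In both cases $cv_-\ge U_-$ and $cv_+\le U_+$, so~\eqref{eq:taps} gives $k^+=\tau_sk_0$. This proves Theorem~\ref{th:1d}.

\emph{Proposition~\ref{pr:which}.} For (a), take $c=1$ in~\eqref{eq:taps}. Both extra taps are negative by~\eqref{eq:inside}. Neither~\eqref{eq:taps} nor~\eqref{eq:inside} uses $m\neq0$.

For (b), choose $c$ so that $\rho=f-c\,\delta\circ\hat u$ is orthogonal to $\delta\circ\hat u$. As $\lambda\to\lambda_1$ we have $c\to1$ and $cv_\pm\to m$. Since $f$ is nonincreasing on $B$ and $f[p]>m>f[p+1]$, eventually $\rho>0$ on $(p-R,p]$ and $\rho<0$ on $(p,p+R]$. The difference $\delta_z\circ\hat u-\delta\circ\hat u$ is $\Delta1_{(p,p+z]}$ for $z>0$ and $-\Delta1_{(p+z,p]}$ for $z<0$. Hence $\langle\rho,\delta_z\circ\hat u\rangle<0$ for all $z\ne0$. These are the optimality conditions for $c\delta$ among nonnegative kernels. The cost is strictly convex by Lemma~\ref{le:k}(ii), so $k^+=\delta$. \hfill$\blacksquare$

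\section{Proof of Theorem~\ref{th:nd}}\label{a:nd}
The constants in $O(\cdot)$, and the positive constants $c_1,c_2$, depend only on $\varphi$. Let $A_N=\{x\in\mathbb Z^d:x/N\in A\}$, with the outer cells extended, and let $E=(A_N+s)\cap\U$. For $\Delta\ge0$ let $\hat u=v_-+\Delta1_E$, with $v_-$ chosen so that $f-k\circ\hat u$ has mean zero. Then $v_-\le m\le v_+=v_-+\Delta$. Put
\[
g=k^T(f-k\circ\hat u),\qquad\lambda=\lambda(\Delta)=g(E)/|\partial E|,\qquad\varepsilon=R/N+\sigma+\Delta .
\]
Note that $g(\U)=0$. In Steps 1--4 we build the flow required by Lemma~\ref{le:u}, assuming that $\varepsilon/\gamma$ is small enough in terms of $\varphi$.

Call a coordinate $x_i$ \emph{irregular} if it is within $4R$ of $Nt$ for a breakpoint $t$ of axis $i$, including $0$ and $1$. Otherwise call it \emph{regular}. An irregular coordinate is \emph{critical} if $t$ is the position of a face. The pixels with an irregular coordinate form a fraction $O(R/N)$ of all pixels, so $m=\bar\varphi+O(\varepsilon)$. We have $g=O(1)$ everywhere, and
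\begin{equation}\label{eq:g}
g[x]=\mathbb E\,u_0[x-Y]-\bar\varphi+O(\varepsilon)\qquad\text{if }x+\W\subset\F .
\end{equation}
Since $\|Y\|_\infty<2R$, this equals $\varphi(x/N)-\bar\varphi+O(\varepsilon)$ when all coordinates are regular. Summing over $E$ gives
\begin{equation}\label{eq:lam}
\lambda=N\bar\lambda+O(\varepsilon N).
\end{equation}

\emph{Step 1: profiles.} We use Gale's theorem~\cite{Gale}. On a finite graph with edge capacities, a function of sum zero is the divergence of a flow within the capacities if and only if its sum over every vertex set is at most the capacity of the boundary of that set.

Take the cells as vertices, with the function $\int_{\rm cell}(\varphi-\bar\varphi)$. Give a side shared by two cells the capacity $\bar\lambda$ per unit area if it lies in a face, and $(1-c_1)\bar\lambda$ per unit area otherwise. Since $A$ is the unique maximizer among finitely many sets, Gale's condition holds for small $c_1$. The resulting flow saturates the faces outward, because the condition is an equality for $A$.

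Each row of cells in direction $i$ now has a \emph{cell profile} $\zeta$. This is the continuous function that vanishes outside $(0,1)$, is linear between breakpoints, and at each inner breakpoint equals the flow per unit area in the positive direction. In each cell, the slopes of the $d$ profiles through it add up to $\varphi-\bar\varphi$. We also define the \emph{tent profile} in direction $i$. It vanishes outside $(0,1)$, equals $\bar\lambda$ at the upper face and $-\bar\lambda$ at the lower face if there is one, and is linear in between. Its slope across $A$ is $w_i$.

Assign a profile to each lattice line of $\U$ in direction $i$, as follows. If none of the fixed coordinates of the line is critical, use the cell profile of its row. Such a line meets $E$ exactly when its row meets $A$. Otherwise use the tent profile if the line meets $E$, and $1-\gamma'$ times the tent profile if it does not, where $\gamma'=h\gamma/(2h+2\sum_jw_j)$. For a suitable $c_2\le\bar\lambda$, the assigned profiles have two properties.
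\begin{enumerate}
\item[(P1)] If the line misses $E$, then $|\zeta|\le\bar\lambda-c_2\gamma$.
\item[(P2)] If the line meets $E$, then $\zeta=\bar\lambda$ at the upper face, $\zeta=-\bar\lambda$ at the lower face if any, and $|\zeta|\le\bar\lambda-c_2$ at all other breakpoints.
\end{enumerate}
By (P2), on an interval adjacent to a face the slope is at least $c_2$ inside $A$ and at most $-c_2$ outside.

\emph{Step 2: splitting $g$ among the directions.} We define bounded functions $b_1,\dots,b_d$ on $\U$ with $\sum_ib_i=g+O(\varepsilon)$. If $x_i$ is regular, set $b_i[x]=\zeta'(x_i/N)$, where $\zeta$ is the profile of the line through $x$ in direction $i$. Call $i$ \emph{constrained} at $x$ if $x_i$ is critical and this line meets $E$. For constrained $i$ we require
\begin{equation}\label{eq:sign}
b_i[x]\ge h\gamma/4\ \text{ if }x\in E,\qquad b_i[x]\le-h\gamma/4\ \text{ if }x\notin E .
\end{equation}
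Let $I$ be the set of indices of the irregular coordinates of $x$. If $I$ is empty, all $d$ profiles are cell profiles, and $\sum_ib_i=g+O(\varepsilon)$ by~\eqref{eq:g}. If some index in $I$ is not constrained, give the other indices of $I$ values $\pm h$ that satisfy~\eqref{eq:sign}, and use this index to make the sum equal to $g[x]$.

There remains the case where $I$ is nonempty and all its indices are constrained. For $j\notin I$, the coordinate $x_j$ then lies in the range of $E$, and the line in direction $j$ has a critical fixed coordinate. So $b_j[x]=w_j$ if $x\in E$, and $b_j[x]=(1-\gamma')w_j$ if $x\notin E$. Moreover, $(x-Y)/N$ always lies in a cell whose closure meets a face. By (M2) and~\eqref{eq:g},
\[
g[x]=U_+-\bar\varphi-h\Pr(x-Y\notin A_N)+O(\varepsilon).
\]
Only the coordinates in $I$ can leave the range of $A_N$. By~\eqref{eq:margin}, the coordinate $x_i-Y_i$ does so with probability at most $\theta_i-\gamma$ if $x_i$ is in the range of $E$, and with probability at least $\theta_i+\gamma$ if it is not. At a lower face this uses~\eqref{eq:margin} for $1-\theta_i$.

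Suppose that $x\in E$. Put $\omega=\sum_jw_j-(U_+-\bar\varphi)$, so that $h\theta_i=w_i-\omega$. Since $\sum_jw_j=\bar\lambda\Per(A)/|A|$, the number $\omega$ is the mean of $\varphi$ on $A$ minus $U_+$. By (M2), $(|I|-1)\omega\ge0$. The union bound gives
\[
g[x]-\sum_{j\notin I}w_j\ \ge\ (|I|-1)\omega+|I|h\gamma-O(\varepsilon)\ \ge\ |I|h\gamma/4 .
\]
We divide the left side equally among the $b_i[x]$ with $i\in I$.

Suppose that $x\notin E$. If two axis lines through a point meet a box, the point lies in the box. Hence $I=\{i\}$, and we set
\[
b_i[x]=g[x]-(1-\gamma')\sum_{j\ne i}w_j\ \le\ -h\gamma+\gamma'\sum_{j\ne i}w_j+O(\varepsilon)\ \le\ -h\gamma/4 .
\]
This completes the definition. A line in direction $i$ has $O(R)$ points with $x_i$ irregular. So the partial sums of $b_i$ along it equal $N\zeta(x_i/N)+O(R)$.

\emph{Step 3: making the splitting exact.} We make three corrections, each of which changes $b_i$ by $O(\varepsilon)$ at every pixel.

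First, $\partial E$ cuts each line into at most three segments, each of length comparable to $N$. Add a constant to $b_i$ on each segment so that the partial sum is $\lambda$ at the upper face of $E$, $-\lambda$ at the lower face, and $0$ at the end of the line. Only the faces that the line crosses are used. By~\eqref{eq:lam} the constants are $O(\varepsilon)$. Define the flow $\xi$ from $x$ to the next pixel in direction $i$ as the partial sum of $b_i$ up to and including $x$. Its divergence is $\sum_ib_i$, and it carries $\lambda$ outward on $\partial E$. Hence the remainder $e=g-\sum_ib_i=O(\varepsilon)$ has sum zero on $E$ and on $\U\setminus E$.

Second, the hyperplanes through the faces of $E$ cut $\U$ into at most $3^d$ blocks, with sides comparable to $N$. One of them is $E$, and the others form a connected adjacency graph. Let $Q,Q'\ne E$ be adjacent in direction $i$. Adding $a/|Q|$ to $b_i$ on $Q$ and $-a/|Q'|$ on $Q'$ moves an amount $a$ of $e$ from $Q$ to $Q'$. This keeps all line sums equal to zero, and it affects only lines that miss $E$. Such transfers along a spanning tree, with $a=O(\varepsilon N^d)$, give $e$ sum zero on every block.

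Third, on each block let $P_i$ average over the first $i$ coordinates, so that $P_0e=e$ and $P_de=0$. Add $P_{i-1}e-P_ie$ to $b_i$. This term has sum zero along each line of the block in direction $i$, so the flow between blocks is unchanged.

Now $\xi$ has divergence exactly $g$, and it carries $\lambda$ outward on $\partial E$. Along every line, $\xi=N\zeta(x_i/N)+O(\varepsilon N)$.

\emph{Step 4: strict bounds.} On a line that misses $E$, (P1) and~\eqref{eq:lam} give $|\xi|<\lambda$. On a line that meets $E$, define the \emph{zone} of a face as the union of the nearer halves of its two adjacent intervals. Outside the zones, (P2) gives $|\zeta|\le\bar\lambda-c_2/2$, so again $|\xi|<\lambda$.

In a zone, each coordinate $x_i$ is regular or critical. By the slope bounds after (P2) and by~\eqref{eq:sign}, $b_i$ is positive on $E$ and negative outside $E$, and the corrections are too small to change these signs. In the zone of the upper face, $\xi$ therefore increases strictly to the value $\lambda$ on $\partial E$ and then decreases strictly. Also $\zeta\ge0$ there, so $\xi\ge-O(\varepsilon N)>-\lambda$. The lower face is symmetric. Thus $|\xi|<\lambda$ off $\partial E$, and by Lemma~\ref{le:u} the unique solution of~\eqref{eq:u} is $\hat u$.

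\emph{Step 5: the range of weights.} Let $y$ be $k\circ1_E$ minus its mean. The residual is $f-m-\Delta y$, so
\[
\lambda(\Delta)=\lambda(0)-\Delta\|y\|_2^2/|\partial E| .
\]
The constant $m$ solves~\eqref{eq:u} at the weight $\lambda(0)$. At any smaller weight, $1_E$ is a descent direction at $m$. Hence
\begin{equation}\label{eq:l1}
\lambda_1(k)=\lambda(0)=N\bar\lambda+O(R+\sigma N).
\end{equation}
Also $\|y\|_2^2=N^d\big(|A|(1-|A|)+O(R/N)\big)$, so $\|y\|_2^2/|\partial E|$ is comparable to $N$. Each weight allowed in the theorem thus equals $\lambda(\Delta)$ for some $0<\Delta=O(\eta\gamma)$. Then $\varepsilon=O(\eta\gamma)$, and Steps 1--4 apply if $\eta$ is small.

\emph{Step 6: the blur step for a corner.} By (M2), $k_0\circ u_0=U_-+h\,\tau_sk_0\circ1_E$ on the set $B$ of Lemma~\ref{le:k}. Since $m=\bar\varphi+O(\varepsilon)$, (M3) bounds $|m|$ and $\mu$ below by positive constants. Also $|m'-m|=O(R/N)$. For small $\eta$ we get $\Delta\le|m|/2$, and the second term of~\eqref{eq:err} vanishes. This is the claimed bound.

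\emph{Step 7: the blur step for an interior box.} Here $\sigma=0$. The box $E$ has sides $L_i\ge2R$, and $E+\W\subset\F$. Let $E^\circ=\bigcap_{z\in\W}(E+z)$. By (M2), the function $\psi=U_-+h\,\tau_sk_0\circ1_E-f$ vanishes on $(E+\W)\setminus E^\circ$. Let $\pi$ be the uniform blur on the $2^d$ corners of $\W$, and define a kernel $k_c$ of sum $c$ by
\[
\Delta k_c=h\,\tau_sk_0+(c\Delta-h)\pi .
\]
Its residual is $\rho=k_c\circ\hat u-f=(cv_--U_-)+(c\Delta-h)\,\pi\circ1_E+\psi$. Half the derivative of the cost~\eqref{eq:k} with respect to tap $z$ is $v_-\rho(\F)+\Delta\rho(E+z)$. This does not depend on $z\in\W$, because $\psi(E+z)=\psi(E^\circ)$ and
\[
(\pi\circ1_E)(E+z)=\prod_i\big(L_i-\tfrac12|z_i-R|-\tfrac12|z_i+R|\big)=\prod_i(L_i-R).
\]
Choose $c$ to minimize the cost along the line $c\mapsto k_c$. The gradient at $k_c$ is a constant vector orthogonal to $\pi$, so it is zero. Thus $k_c$ solves~\eqref{eq:k}.

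The solution is unique. Indeed, $v_-=\bar\varphi+O(\varepsilon)\ne0$. If $k'\circ\hat u=0$, a pixel outside $E+\W$ shows that $k'$ has sum zero. Then the full convolution $k'*1_E$ vanishes, and so $k'=0$.

Finally, $\|k_c\circ\hat u\|_2\le\|f\|_2$, and $k_c\circ\hat u=cv_-$ on a fixed positive fraction of $\F$. Hence $c=O(1)$, and $c\Delta<h$ for small $\eta$. The corner taps are then negative. They lie outside the support of $\tau_sk_0$, so $k^+=\tau_sk_0$. \hfill$\blacksquare$

\section{Proofs of the Corollaries}\label{a:co}
\emph{Corollary~\ref{co:generic}.} For (a), we first check that $0<\theta_i<1$. The upper bound follows from $U_-<\bar\varphi$. If $A$ is one cell thick in direction $i$, then $\varphi=U_+$ on $A$, and $h\theta_i=w_i>0$. Otherwise remove from $A$ the layer of cells along face $i$, and let $V$ be its volume. The integral in~\eqref{eq:cheeger} drops by $V(U_+-\bar\varphi)$, and $\bar\lambda\Per$ drops by $V\sum_{j\ne i}w_j$. Uniqueness of $A$ gives $\theta_i>0$.

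Each partial sum $\sum_{z:z_i\le t}k_0[z]$ equals $0$ or $1$ when $k_0$ is a unit mass. So none of the hyperplanes contains all blurs, and together they contain a null set of blurs. Outside them,~\eqref{eq:margin} holds for some $s$ and some $\gamma>0$, and Theorem~\ref{th:nd} applies.

For (b), let $\Phi(t)=\int_0^t(\varphi-\bar\varphi)$. The integral in~\eqref{eq:cheeger} is a signed sum of the values of $\Phi$ at the boundary points of $S$. Suppose that $|\Phi|$ has a unique maximizer $t_*$. After a reflection, $\Phi(t_*)>0$. Then $A=[0,t_*]$ is the unique maximizer in~\eqref{eq:cheeger}, and the slopes of $\Phi$ on the two sides of $t_*$ give $U_-<\bar\varphi<U_+$.

For fixed breakpoints, $\bar\varphi$ and the values of $\Phi$ at the inner breakpoints are linear coordinates for the levels. So $\bar\varphi=0$, or a tie in $|\Phi|$, occurs only on a null set. Finally, for each jump, $(U_+-\bar\varphi)/h$ is a nonconstant rational function of the levels and breakpoints. It therefore avoids the finitely many partial sums of $k_0$ and of its reflection, outside a null set. Now apply (a).

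\emph{Corollary~\ref{co:later}.} Replacing $k=k_0$ by $\tau_ak_0$ adds $a$ to $Y$. So $(k_0,\tau_ak_0)$ has shift $a+s'$ with margin $\gamma$. By~\eqref{eq:l1}, for large $N$ the given $\lambda$ is admissible in Theorem~\ref{th:nd} at every iteration in question. Induction gives the formula. For an interior box, averaging~\eqref{eq:margin} for $\theta_i$ and $1-\theta_i$ shows that $s'_i$ is the unique median of $Y_i$. For $k=k_0$ this variable is symmetric, so $s'=0$.

\emph{Corollary~\ref{co:image}.} Let $u_*=u_0[\,\cdot-s]$, and write $u'[j]=u[j+1]-u[j]$. Then $k\circ u_*=f$. Let $\Omega$ be the support of $k$, which has diameter at most $2r$. The support of $f'$ is the union of the sets $q+\Omega$ over the jumps $q$ of $u_*$. These sets are more than $2r$ apart, since $D>4r$. In particular $J(u_*)=\|f'\|_1$.

Comparison with $u_*$ shows that the solutions of~\eqref{eq:u} stay bounded as $\lambda\to0$, and that every limit point $u$ satisfies $k\circ u=f$ and $J(u)\le\|f'\|_1$. Hence equality holds throughout
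\[
\|f'\|_1\le\sum_{j=1}^{N-1}\sum_zk[z]\,|u'[j-z]|\le J(u).
\]
If $u'[a]\ne0$, the second equality gives $a+\Omega\subset[1,N-1]$. The first excludes cancellation, so $a+\Omega$ lies in the support of $f'$. It then lies in a single set $q+\Omega$, which forces $a=q$. Thus $u$ jumps only where $u_*$ does. The equation $k\circ u=f$ now fixes the jump heights and the additive constant, so $u=u_*$. \hfill$\blacksquare$

\end{document}
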